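# When does partial submonotonicity imply partial subregularity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valkonen introduced partial strong submonotonicity and partial subregularity of set-valued maps, and showed that the first does not imply the second. In finite dimensions, we determine the maximal monotone maps $T$ for which the implication does hold, with a constant independent of the base point, for every sum of $T$ with a positive semidefinite operator. They are characterised by an angle condition on the derivatives of the resolvent, which we call acuteness. No growth is assumed, and $T$ need not be a subdifferential. Acuteness also decides whether the errors of preconditioned proximal point methods are uniformly summable on subspaces of strong monotonicity. A second angle condition characterises the maps that keep these properties under all skew couplings, such as those in saddle point problems.

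## 1 Introduction

If a monotone map grows only in some directions, does its residual bound the error in those directions? Suppose that $0\in H(\hat u)$ and, for some $\Xi\ge0$,
$$\langle w,u-\hat u\rangle\ge\|u-\hat u\|_\Xi^2\qquad(w\in H(u)).\tag{1.1}$$
For invertible $\Xi$, the Cauchy–Schwarz inequality gives
$$\|u-\hat u\|_\Xi\le\kappa\|w\|\qquad(w\in H(u)).\tag{1.2}$$
For singular $\Xi$, it only gives a local bound by $\|w\|^{1/2}$. This is the usual situation in denoising and regression, where just one variable of the saddle point problem enters strongly convexly.

Valkonen [18] developed (1.1) into *partial strong submonotonicity* and (1.2) into *partial subregularity*, both allowing non-unique solutions. He found the former easier to verify. His conversion to the latter [18, §5.2] replaces a projection $\Xi$ by the indefinite operator $2\Xi-I$, and he shows by example that $\Xi$ cannot be kept in general. We ask for which maps it can be kept.

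The answer is a condition on $Y=I-(I+T)^{-1}$. For each fixed direction $b$, the angle between $b$ and $\nabla Y(z)b$ must stay away from a right angle as $z$ varies. No uniformity in $b$ is required. We call such maps *acute*. Our **main contributions** are as follows.

- In Section 3 we show that acuteness is equivalent to a global partial error bound. We then construct a polyhedral norm in which the resolvent satisfies a firm nonexpansivity inequality without squares.
- In Section 4 we prove the main result, Theorem 4.4. Acuteness is necessary and sufficient for submonotonicity to imply subregularity uniformly, and also for uniformly summable partial errors.
- In Section 5 we characterise the maps that stay acute under every monotone linear coupling, and apply this to the primal-dual proximal splitting (PDPS) of Chambolle and Pock [3].

Section 2 collects notation.

Error bounds for the whole variable are usually derived from polyhedrality, or from growth and qualification conditions [1, 7, 15, 20]. Acute maps can be arbitrarily flat, so they need not satisfy any such bound. The closest precursor of our error bound is the theorem of Dikin, Stewart and Todd that diagonally weighted least-squares solutions are bounded independently of the weights [6, 16, 17]. Forsgren and Sporre [9] extended it to nonnegative combinations of finitely many symmetric semidefinite weights, and [10] has related estimates for separable network problems. These are sufficient conditions for symmetric problems. Example 5.6 shows that finite generation is not necessary for general monotone maps.

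Our norm inequality is a nonlinear form of the $\ell$-paracontractivity of Beyn and Elsner [2]. The idea of adapting a convex body to a family of projections appears in the work of Dupuis and Ishii [8]. Finite length of trajectories is known for proximal sequences of convex functions [5] and for relaxed projections onto finitely many subspaces [12]. For general monotone maps, the residual rate $O(k^{-1/2})$ is sharp [11, 14]. For partially strongly convex saddle point problems, step lengths adapted to the subspace give the mixed rate $O(1/k^2)+O(1/k)$ [19]. For acute maps we obtain squared partial errors $o(1/k^2)$ without knowing the subspace. Unlike those in [19], our constants come from compactness and are not dimension-free.

## 2 Notation

Throughout, $U=\mathbb R^n$, with unit sphere $\mathbb S$. The notation $A\ge0$ includes self-adjointness. We write $\langle u,v\rangle_A=\langle Au,v\rangle$, $\|u\|_A^2=\langle u,u\rangle_A$, and $\operatorname{dist}_A(u,S)=\inf_{s\in S}\|u-s\|_A$.

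Let $M\ge\Xi\ge0$, let $N$ be any linear operator, let $\hat w\in T(\hat u)$, and put $S=T^{-1}(\hat w)$. Following [18], $T$ is *$(\Xi,N,M)$-partially strongly submonotone* at $(\hat u,\hat w)$ if, for $u$ near $\hat u$ and $w\in T(u)$,
$$\inf_{u^*\in S}\big(\langle w-\hat w,u-u^*\rangle_N+\|u-u^*\|^2_{M-\Xi}\big)\ge\operatorname{dist}_M^2(u,S).\tag{PSM}$$
It is *$(\Xi,\kappa^2I,M)$-partially subregular* there if, for $u$ near $\hat u$ and $w\in T(u)$,
$$\kappa^2\|w-\hat w\|^2+\operatorname{dist}^2_{M-\Xi}(u,S)\ge\operatorname{dist}^2_M(u,S).\tag{PSR}$$
The latter implies $\operatorname{dist}_\Xi(u,S)\le\kappa\|w-\hat w\|$.

For maximal monotone $T$, put $J=(I+T)^{-1}$ and $Y=I-J$. Both are firmly nonexpansive, and $z\mapsto(Jz,Yz)$ is a Lipschitz bijection onto $\operatorname{graph}T$ with inverse $\Sigma(u,w)=u+w$.

We call a matrix $W$ *firm* if $\|Wh\|^2\le\langle Wh,h\rangle$ for all $h$, that is, if $\|2W-I\|\le1$. The firm matrices form a compact convex set that is closed under adjoints. We set
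$$\Gamma_W=\{(h-Wh,\,Wh)\mid h\in U\}.$$

To track uniformity of constants, we work with families $\mathcal T$ of maximal monotone maps on $U$. A single map counts as a family. Let $\mathcal W(\mathcal T)$ be the set of all Jacobians $\nabla Y(z)$, over all members and all points of differentiability, and let $\overline{\mathcal W}(\mathcal T)$ be its closed convex hull. These matrices are firm, and translating graphs does not change them.

The mean value theorem for Lipschitz maps [4, Proposition 2.6.5] gives
$$Y(z+h)-Y(z)=Wh\quad\text{for some }W\in\overline{\mathcal W}(\mathcal T).\tag{2.1}$$
Conversely, if $W=\nabla Y(z)$, then each element of $\Gamma_W$ is the velocity at $t=0$ of a curve
$$t\mapsto(J(z+th),Y(z+th))\in\operatorname{graph}T.\tag{2.2}$$

**Lemma 2.1.** *Let $T,T'$ be maximal monotone with $\operatorname{graph}T'=\Lambda\operatorname{graph}T$ for an invertible linear $\Lambda$. Then $\{\Gamma_W\mid W\in\mathcal W(T')\}=\{\Lambda\Gamma_W\mid W\in\mathcal W(T)\}$.*

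*Proof.* Let $\mu,\mu'$ be the parametrisations $(J,Y)$ of the two graphs. Then $\phi=\Sigma\Lambda\mu$ is a bi-Lipschitz bijection of $U$, and $\mu'=\Lambda\mu\circ\phi^{-1}$. If $W=\nabla Y(z)$ exists, then $\phi$ has an invertible derivative at $z$. Hence $\mu'$ is differentiable at $\phi(z)$, and its derivative has range $\Lambda\Gamma_W$. Exchanging $T$ and $T'$ gives the other inclusion. ∎

## 3 Acuteness and preconditioned proximal point methods

### 3.1 A global partial error bound

**Definition 3.1.** A set $\mathcal W$ of firm matrices is *acute* if for every $b\in U$ there exists $c_b\ge1$ with
$$\|Wb\|\le c_b\langle Wb,b\rangle\qquad(W\in\mathcal W).$$
A family $\mathcal T$ is *acute* if $\mathcal W(\mathcal T)$ is acute.

A single firm matrix is acute, because $\langle Wb,b\rangle=0$ forces $Wb=0$. Acuteness of sets is preserved by finite unions and closed convex hulls. We will mostly use it through the consequence
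$$\langle Wb,e\rangle\ge\frac{\|Wb\|}{2c_b}\qquad\text{whenever }\|e-b\|\le\frac1{2c_b}.\tag{3.1}$$

**Lemma 3.2.** *A set $\mathcal W$ of firm matrices is acute if and only if for every $\Xi\ge0$ there exists $\kappa$ with*
$$\|v\|_\Xi\le\kappa\|p+\Xi v\|\qquad((v,p)\in\Gamma_W,\ W\in\mathcal W).\tag{3.2}$$

The first half of the proof is a compactness argument in the manner of [16].

*Proof.* Let $\mathcal W$ be acute. The matrices $(1-\varepsilon)W+\varepsilon I$ with $W\in\mathcal W$ and $0<\varepsilon<1$ are firm and injective, and they form an acute set. Since (3.2) passes to limits, we may assume that each $W$ is injective.

We claim that there is a $\kappa$ such that, for all $W\in\mathcal W$ and $g,\xi\in U$,
$$W^*(\xi+r)=r\ \text{ with }\ r=\Xi^{1/2}g-\Xi\xi\quad\Longrightarrow\quad\|\xi\|\le\kappa\|g\|.\tag{3.3}$$
Otherwise there are solutions $(W_k,g_k,\xi_k,r_k)$ with $g_k\to0$ and $\xi_k\to b\in\mathbb S$. Since $W_k^*$ is firm, $\langle r_k,\xi_k\rangle\ge0$, which gives $\|\xi_k\|_\Xi\le\|g_k\|$. Hence $r_k\to0$ and $\Xi b=0$. For large $k$, (3.1) now yields the contradiction
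$$0=\langle r_k,b\rangle=\langle\xi_k+r_k,W_kb\rangle\ge\|W_kb\|/(2c_b)>0.$$

With $L=W+\Xi(I-W)$, the equation in (3.3) reads $L^*\xi=(I-W^*)\Xi^{1/2}g$. The case $g=0$ shows that $L^*$ is invertible, so there is a solution $\xi$ for every $g$. For $(v,p)=(h-Wh,Wh)$ we obtain
$$\langle\Xi^{1/2}v,g\rangle=\langle Lh,\xi\rangle\le\kappa\|p+\Xi v\|\,\|g\|.$$
This proves (3.2).

Suppose now that acuteness fails at $b$. Then there are $W_k\in\mathcal W$ such that $a_k=W_kb/\|W_kb\|$ converges to a unit vector $a\perp b$. Let $\Xi$ be the orthogonal projection onto $\mathbb Ra$, and put $v_k=b/\|W_kb\|-a_k$. Then $(v_k,a_k)\in\Gamma_{W_k}$ and $\Xi v_k\to-a$. Thus $\|v_k\|_\Xi\to1$ while $a_k+\Xi v_k\to0$, so (3.2) fails. ∎

**Theorem 3.3.** *A family $\mathcal T$ is acute if and only if for every $\Xi\ge0$ there exists $\kappa$ such that, for all $T\in\mathcal T$,*
$$\|u-u'\|_\Xi\le\kappa\|w-w'\|\qquad\big((u,w),(u',w')\in\operatorname{graph}(T+\Xi)\big).\tag{3.4}$$

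*Proof.* By (2.1), the difference of two points of $\operatorname{graph}T$ lies in $\Gamma_W$ for some $W\in\overline{\mathcal W}(\mathcal T)$. So acuteness gives (3.4) through Lemma 3.2. Conversely, differentiating (3.4) along the curves (2.2) gives (3.2) for $\mathcal W(\mathcal T)$. ∎

**Corollary 3.4.** *If $\mathcal T$ is acute, then so are $\mathcal T+Q$ for $Q\ge0$ and $L^*\mathcal TL$ for invertible $L$.*

*Proof.* Use (3.4) with $\Xi$ replaced by $Q+\Xi$ and by $(L^{-1})^*\Xi L^{-1}$, respectively. ∎

### 3.2 A convergence estimate

The constants $c_b$ may be unbounded on $\mathbb S$. The next lemma reduces matters to finitely many of them.

**Lemma 3.5.** *Let $\varepsilon_b=\varepsilon_{-b}\in(0,1]$ be given for each $b\in\mathbb S$, and put $\theta_b=1-\varepsilon_b^2/2$. There is a finite set $B=-B\subset\mathbb S$ such that*
$$P=\{e\mid\langle b,e\rangle\le\theta_b\text{ for all }b\in B\}$$
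*lies in the unit ball. Let $V(h)=\max_{e\in P}\langle h,e\rangle$. Then $V$ is a polyhedral norm, and for each $h\in U$ there are $e\in P$ and $t_b\ge0$ with*
$$h=\sum_{b\in B}t_bb,\qquad V(h)=\sum_{b\in B}t_b\theta_b,\qquad\|e-b\|\le\varepsilon_b\ \text{ whenever }t_b>0.\tag{3.5}$$
*In particular, $\sum_b t_b\le2V(h)\le2\|h\|$.*

*Proof.* The open caps $\{e\in\mathbb S\mid\langle b,e\rangle>\theta_b\}$ cover $\mathbb S$. Let $B$ index a finite symmetric subcover. The symmetric convex set $P$ contains the ball of radius $1/2$ and misses $\mathbb S$. It therefore lies in the unit ball, and $V$ is a norm.

Let $e$ maximise $\langle h,\cdot\rangle$ over $P$, with linear programming multipliers $t_b$. The two equalities in (3.5) express duality. If $t_b>0$, then $\langle b,e\rangle=\theta_b$, so $\|e-b\|^2\le2-2\theta_b=\varepsilon_b^2$. ∎

We will only ever need $\varepsilon_b$ to be small enough, so the symmetry requirement is harmless.

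**Theorem 3.6.** *If $\mathcal T$ is acute, there are a polyhedral norm $V\le\|\cdot\|$ and $\delta>0$ such that every $T\in\mathcal T$ satisfies*
$$V(Jz-Jz')+\delta\|Yz-Yz'\|\le V(z-z')\qquad(z,z'\in U).\tag{3.6}$$

*Proof.* For $b\in\mathbb S$, put
$$m_b=\max\big\{\langle b-Wb,e\rangle\ \big|\ W\in\overline{\mathcal W}(\mathcal T),\ \|e\|\le1,\ \|e-b\|\ge1/(2c_b)\big\}.$$
Firmness gives $\|b-Wb\|^2\le1-\|Wb\|^2$. So $m_b\le1$, and equality would force $Wb=0$ and $e=b$. Hence $m_b<1$, and we may apply Lemma 3.5 with $\theta_b>m_b$.

Let $b\in B$, $e\in P$ and $W\in\overline{\mathcal W}(\mathcal T)$. If $\|e-b\|\le1/(2c_b)$, then (3.1) gives
$$\langle b-Wb,e\rangle\le\theta_b-\|Wb\|/(2c_b).$$
Otherwise, since $\|Wb\|\le1$,
$$\langle b-Wb,e\rangle\le m_b\le\theta_b-(\theta_b-m_b)\|Wb\|.$$
As $B$ is finite, there is a $\delta>0$ with $V(b-Wb)\le\theta_b-\delta\|Wb\|$ for all such $b$ and $W$. Decomposing $h$ as in (3.5), we get
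$$V(h-Wh)\le\sum_bt_b\big(\theta_b-\delta\|Wb\|\big)\le V(h)-\delta\|Wh\|.$$
Now take $h=z-z'$ and use (2.1). ∎

For a preconditioner $M>0$, consider the method
$$0\in H(u^{i+1})+M(u^{i+1}-u^i).\tag{PP}$$

**Corollary 3.7.** *Let $\mathcal T$ be acute and $M>0$. There is a $C$ such that, for every $H\in\mathcal T$ with a zero, the iterates of* (PP) *satisfy*
$$\sum_{i\ge0}\|u^{i+1}-u^i\|_M\le C\operatorname{dist}_M(u^0,H^{-1}(0)).\tag{3.7}$$
*The terms are nonincreasing. Hence the $k$-th term is at most $1/k$ times the right-hand side, and it is $o(1/k)$.*

*Proof.* By Corollary 3.4 and the substitution $z=M^{1/2}u$, we may assume $M=I$. Then $u^{i+1}=Ju^i$. Sum (3.6) with $z=u^i$ and $z'\in H^{-1}(0)$. The terms are nonincreasing because $J$ is nonexpansive. ∎

## 4 From submonotonicity to subregularity

Theorem 3.3 treats growth supplied by an explicit summand $\Xi$. In (PSM), growth is known only relative to one solution set, through an arbitrary testing operator $N$, and in two different metrics. We therefore first study the solution sets.

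### 4.1 Structure of the solution sets

The increments of $Y$ along the decomposition (3.5) cannot cancel each other.

**Lemma 4.1.** *Let $\mathcal T$ be acute, and let finitely many closed convex cones $\mathcal C_j$ cover $U$. There are a finite $B\subset\mathbb S$ and a constant $c$ such that each $h\in U$ can be written as $h=\sum_{b\in B}t_bb$ with $t_b\ge0$, where*

1. *$\sum_bt_b\le2\|h\|$, and all $b$ with $t_b>0$ lie in one cone $\mathcal C_j$;*
2. *$\|Y(z+t_bb)-Y(z)\|\le c\|Y(z+h)-Y(z)\|$ for all $b\in B$, $z\in U$ and $T\in\mathcal T$.*

*Proof.* In Lemma 3.5, take $\varepsilon_b\le1/(2c_b)$ smaller than the distance from $b$ to every $\mathcal C_j$ not containing $b$. Any cone containing the vector $e$ of (3.5) then contains all $b$ with $t_b>0$. This proves 1.

Fix $b$, and move from $z$ to $z+h$ by the steps $t_{b'}b'$, starting with $t_bb$. By (2.1) and (3.1), the increment $y_{b'}$ of $Y$ over each step satisfies $\langle y_{b'},e\rangle\ge\|y_{b'}\|/(2c_{b'})\geq 0$. Summing gives $\|y_b\|\le2c_b\langle Y(z+h)-Y(z),e\rangle$. Since $\|e\|\le1$, this proves 2. ∎

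**Lemma 4.2.** *Let $\mathcal T$ be acute. Then all sets $S=T^{-1}(\hat w)$ with $T\in\mathcal T$ and $\hat w\in U$ are polyhedra. Only finitely many cones $\mathbb R_+(S-u)$, $u\in S$, arise from all of them together.*

*Proof.* The set $S$ is closed and convex, and $u\in S$ if and only if $Y(u+\hat w)=\hat w$. Apply Lemma 4.1 with the single cone $U$. If $u$ and $u+h$ lie in $S$, then part 2 shows that every $u+t_bb$ lies in $S$. Hence $\mathbb R_+(S-u)$ is generated by a subset of the fixed finite set $B$.

It follows that $S$ has finitely many normal cones, all finitely generated. A nonempty closed convex set is the intersection of its supporting half-spaces. Here finitely many normal directions suffice, so $S$ is a polyhedron. ∎

Next we replace the difference of squared distances in (PSR) by a piecewise linear quantity. This removes the need for the common projection hypothesis of [18].

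**Lemma 4.3.** *Let $\mathcal C$ be a polyhedral cone, $M\ge\Xi\ge0$, $R=M-\Xi$, and*
$$\Delta(u)=\operatorname{dist}_M^2(u,\mathcal C)-\operatorname{dist}_R^2(u,\mathcal C).$$
*There are a constant $C$ and a Lipschitz map $\psi:U\to U$, linear on each of finitely many polyhedral cones covering $U$, such that*
$$\|\psi(u)\|^2\le\Delta(u)\le C\|\psi(u)\|^2.$$
*Both distances are attained at points of norm at most $C\|u\|$.*

*Proof.* For $A\in\{M,R\}$, let $\pi_A(u)$ be the Euclidean projection of $A^{1/2}u$ onto the polyhedral cone $A^{1/2}\mathcal C$. The map $\pi_A$ is Lipschitz and piecewise linear in the stated sense. The $A$-nearest points to $u$ form the nonempty set
$$\Pi_A(u)=\{s\in\mathcal C\mid A^{1/2}s=\pi_A(u)\}.$$
Hoffman's bound [13] gives an $\eta$ with
$$\operatorname{dist}(s,\Pi_A(u))\le\eta\|A^{1/2}s-\pi_A(u)\|\qquad(s\in\mathcal C,\ u\in U).\tag{4.1}$$
Taking $s=0$ proves the last claim.

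Since $\ker M\subset\ker\Xi$, we can write $\Xi^{1/2}=ZM^{1/2}$. Put $\psi(u)=Z(M^{1/2}u-\pi_M(u))$. Fix $s\in\Pi_M(u)$, so that $\|\psi(u)\|=\|u-s\|_\Xi$. By (4.1), there is $\bar s\in\Pi_R(u)$ such that $d=s-\bar s$ satisfies $\|d\|\le\eta\|d\|_R$. Then
$$\Delta(u)-\|\psi(u)\|^2=\|u-s\|_R^2-\|u-\bar s\|_R^2\ge0.$$
Optimality of $s$ gives $\langle u-s,d\rangle_M\ge0$. The same difference therefore equals
$$-2\langle u-s,d\rangle_R-\|d\|_R^2\le2\langle u-s,d\rangle_\Xi-\|d\|_R^2\le\eta^2\|\Xi\|\,\|\psi(u)\|^2.\qquad∎$$

### 4.2 The characterisation

**Theorem 4.4.** *For a family $\mathcal T$ of maximal monotone maps on $U$, the following are equivalent.*

1. *$\mathcal T$ is acute.*
2. *For all $Q\ge0$, $M\ge\Xi\ge0$ and $N$, there exists $\kappa$ such that, for every $T\in\mathcal T$, the map $T+Q$ is $(\Xi,\kappa^2I,M)$-partially subregular at every point where it is $(\Xi,N,M)$-partially strongly submonotone.*
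3. *For every $\Xi\ge0$, the global bound* (3.4) *holds with a constant independent of $T\in\mathcal T$.*
4. *For all $\Xi\ge0$ and $M>0$, there exists $C$ such that, for every $T\in\mathcal T$ and $(\hat u,\hat w)\in\operatorname{graph}(T+\Xi)$, the iterates of* (PP) *for $H=T+\Xi-\hat w$ satisfy*
$$\sum_{i\ge1}\|u^i-\hat u\|_\Xi\le C\|u^0-\hat u\|\qquad(u^0\in U).$$

*Proof.* The equivalence of 1 and 3 is Theorem 3.3.

*1 ⇒ 2.* By Corollary 3.4, we may assume $Q=0$. Suppose (PSM) holds at $(\hat u,\hat w)$, and translate this point to $(0,0)$. Then $J(0)=Y(0)=0$.

By Lemma 4.2, $S=T^{-1}(0)$ is contained in the polyhedral cone $\mathcal C=\mathbb R_+S$ and agrees with it near $0$. Take $\Delta$ and $\psi$ from Lemma 4.3. Only finitely many cones $\mathcal C$ can occur, so the constants $C_j$ below depend only on $\mathcal T,\Xi,N,M$.

For small $u$, the nearest points of norm $O(\|u\|)$ given by Lemma 4.3 belong to $S$. Both distances to $S$ therefore equal those to $\mathcal C$. Inserting the $(M-\Xi)$-nearest point as $u^*$ in (PSM) gives
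$$\|\psi(u)\|^2\le\Delta(u)\le\langle w,u-u^*\rangle_N\le C_1\|w\|\,\|u\|\qquad(w\in T(u)).$$
Apply this to $(u,w)=(Jz,Yz)$. Since $\psi$ is Lipschitz and $\|Jz\|,\|Yz\|\le\|z\|$, we obtain
$$\|\psi(z)\|^2\le C_2\|Yz\|\,\|z\|\qquad\text{for all small }z.\tag{4.2}$$

Now let $u$ be small and $w\in T(u)$. Monotonicity between $(u,w)$ and $(Ju,Yu)$ gives $\|Yu\|\le\|w\|$. Decompose $u=\sum_bt_bb$ by Lemma 4.1, using the cones on which $\psi$ is linear. Then $\psi(u)=\sum_bt_b\psi(b)$, and each $t_bb$ is small. By (4.2) and part 2 of that lemma,
$$t_b^2\|\psi(b)\|^2\le C_2t_b\|Y(t_bb)\|\le C_3t_b\|Yu\|\le C_3t_b\|w\|.$$
Consequently,
$$\|\psi(u)\|\le\sum_{b:\,\psi(b)\ne0}t_b\|\psi(b)\|\le C_3\|w\|\sum_{b:\,\psi(b)\ne0}\|\psi(b)\|^{-1}.$$
Lemma 4.3 now gives $\Delta(u)\le\kappa^2\|w\|^2$, which is (PSR).

*2 ⇒ 1.* Take $Q=M=\Xi$ and $N=I$. Any two points of $\operatorname{graph}(T+\Xi)$ satisfy $\langle w-w',u-u'\rangle\ge\|u-u'\|_\Xi^2$. So (PSM) holds everywhere, and $\Xi u^*$ is constant on each solution set. Thus (PSR) states that $\|u-\hat u\|_\Xi\le\kappa\|w-\hat w\|$ near every point of the graph. Differentiating along (2.2) gives (3.2), and Lemma 3.2 applies.

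*1 ⇒ 4.* The maps $T+\Xi-\hat w$ form an acute family, so (3.7) holds. By (3.4),
$$\|u^{i+1}-\hat u\|_\Xi\le\kappa\|M(u^{i+1}-u^i)\|.\tag{4.3}$$
Summing gives the claim.

*4 ⇒ 1.* Take $M=I$ and $W\in\mathcal W(T)$. Let $J',Y'$ belong to $T+\Xi$. By Lemma 2.1, there is a Jacobian $W'=\nabla Y'(z)$ with
$$\Gamma_{W'}=\{(v,p+\Xi v)\mid(v,p)\in\Gamma_W\}.$$
Put $(\hat u,\hat w)=(J'z,Y'z)$. The iteration map $u\mapsto J'(u+\hat w)$ fixes $\hat u$ and has derivative $E=I-W'$ there. Letting $u^0=\hat u+tg$ with $t\searrow0$ in each partial sum gives $\sum_{i\ge1}\|E^ig\|_\Xi\le C\|g\|$ for all $g$. In particular $\|E^ig\|_\Xi\to0$, so telescoping yields
$$\|Eg\|_\Xi\le\sum_{i\ge1}\|E^i(I-E)g\|_\Xi\le C\|W'g\|.$$
As $(Eg,W'g)$ ranges over $\Gamma_{W'}$, this is (3.2). ∎

**Corollary 4.5 (Partial convergence).** *Let $H$ be acute with $H^{-1}(0)\neq\emptyset$. The iterates of* (PP) *converge to a zero $\hat u$. Suppose $H$ is $(\Xi,N,M')$-partially strongly submonotone at $(\hat u,0)$ for some $N$ and $M'\ge\Xi\ge0$. Then $\operatorname{dist}_\Xi(u^k,H^{-1}(0))$ is summable and is $o(1/k)$.*

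*Proof.* Convergence to a zero follows from (3.7) and closedness of the graph. By Theorem 4.4, the distance is at most $\kappa\|M(u^k-u^{k-1})\|$ for large $k$. Now use Corollary 3.7. ∎

In contrast to the convergence results of [18], no relationship between the preconditioner and $(\Xi,N,M')$ is needed.

### 4.3 The special case of subdifferentials

**Proposition 4.6.** *Let $f$ be convex, proper and lower semicontinuous.*

1. *The map $\partial f$ is acute if and only if $\operatorname{prox}_f$ is nonexpansive in some polyhedral norm.*
2. *In that case, for $M\ge\Xi\ge0$, it is $(\Xi,\lambda I,M)$-partially strongly submonotone at a point for some $\lambda>0$ if and only if it is $(\Xi,\kappa^2I,M)$-partially subregular there for some $\kappa$.*

*Proof.* In 1, necessity of the norm condition is Theorem 3.6. Conversely, the symmetric matrices that are nonexpansive in a given polyhedral norm form a polytope. Its vertices $E_j$ have eigenvalues in $[-1,1]$. The Jacobians $I-W$ of $\operatorname{prox}_f$ are symmetric, so they lie in this polytope. Hence all $W/2$ lie in the convex hull of the firm matrices $(I-E_j)/2$, which is acute.

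In 2, one direction is Theorem 4.4. For the other, use the normalisation and the map $\psi$ from its proof. For small $u$, applying (PSR) at $Ju$ gives
$$\|\psi(u)\|\le\|\psi(Ju)\|+C\|Yu\|\le(\kappa+C)\|Yu\|.$$
For $w\in\partial f(u)$ and any minimiser $u^*$,
$$\langle w,u-u^*\rangle\ge f(u)-f(u^*)\ge f(u)-f(Ju)\ge\|Yu\|^2.$$
Thus $\lambda\langle w,u-u^*\rangle\ge\Delta(u)$ for a suitable $\lambda$, which implies (PSM). ∎

The second direction follows the usual passage from error bounds to quadratic growth [1, 7]. Unlike the converse in [18, §5.1], it does not need full subregularity.

**Example 4.7 (Curved constraints).** By Lemma 4.2, the normal cone map of a nonpolyhedral closed convex set is not acute. For the unit disc $D$, the implication already fails at a single point. With $\Xi=\operatorname{diag}(1,0)$, the map $N_D+\Xi$ is $(\Xi,I,\Xi)$-partially strongly submonotone at $(e_1,e_1)$, but it is not $(\Xi,\kappa^2I,\Xi)$-partially subregular there for any $\kappa$.

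*Verification.* Submonotonicity follows from the monotonicity of $N_D$. The solution set is $\{e_1\}$. For small $t$, take $u=(\cos t,\sin t)$ and $w=\Xi u+(1-\cos t)(\cos t)\,u$. Then $\|u-e_1\|_\Xi=1-\cos t$, whereas $\|w-e_1\|=(1-\cos t)|\sin t|$. ∎

## 5 Primal-dual methods

### 5.1 Skew couplings

Saddle point problems add a skew-adjoint operator, which Corollary 3.4 does not cover. We therefore put acuteness in a form that is invariant under linear changes of the graph. Let $q(v,p)=\langle v,p\rangle$. This quadratic form is nonnegative on every $\Gamma_W$.

**Definition 5.1.** A family $\mathcal T$ is *acute at* $\zeta\in U\times U$ if, for some $c$,
$$\operatorname{dist}(\zeta,\Gamma_W)\le c\,\big(q(\gamma)+\|\gamma-\zeta\|^2\big)\qquad(\gamma\in\Gamma_W,\ W\in\mathcal W(\mathcal T)).\tag{5.1}$$
It is *completely acute* if it is acute at every $\zeta$.

**Lemma 5.2.** *Condition* (5.1) *is automatic if $q(\zeta)\ne0$. For $\zeta=(e,\rho)$ with $e\perp\rho$, it holds if and only if, for some $c$,*
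$$\|d_W\|\le c\,\langle d_W,e-\rho\rangle\qquad(W\in\mathcal W(\mathcal T)),\tag{5.2}$$
*where $d_W=We-(I-W)\rho$. In particular, $\mathcal T$ is acute if and only if it is acute at every $(e,0)$.*

*Proof.* The left side of (5.1) is at most $\|\zeta\|$. If $q(\zeta)\ne0$, the bracket is bounded away from zero on $\{q\ge0\}$. This proves the first claim.

Let $e\perp\rho$. Taking $h=e+\rho$ in the definition of $\Gamma_W$ gives the point $\gamma_0=(e-d_W,\rho+d_W)\in\Gamma_W$. It satisfies
$$\|\gamma_0-\zeta\|^2=2\|d_W\|^2,\qquad q(\gamma_0)+\|d_W\|^2=\langle d_W,e-\rho\rangle.\tag{5.3}$$
For any $\gamma\in\Gamma_W$, nonnegativity of $q$ on $\Gamma_W$ gives
$$\|\gamma-\gamma_0\|\le\|\Sigma(\gamma-\gamma_0)\|=\|\Sigma(\gamma-\zeta)\|\le\sqrt2\|\gamma-\zeta\|.$$
Hence $\|\gamma_0-\zeta\|\le3\|\gamma-\zeta\|$, and
$$q(\gamma_0)\le2q(\gamma)+2q(\gamma_0-\gamma)\le2q(\gamma)+2\|\gamma-\zeta\|^2.$$
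Up to absolute factors, $\operatorname{dist}(\zeta,\Gamma_W)$ therefore equals $\|d_W\|$, and the infimum of the bracket in (5.1) equals $\langle d_W,e-\rho\rangle$. ∎

We record four consequences.

- **(a)** Let $\Lambda$ be an invertible linear map preserving $q$. By Lemma 2.1, applying $\Lambda$ to the graphs turns acuteness at $\zeta$ into acuteness at $\Lambda\zeta$. This covers inversion and addition of a skew-adjoint operator.
- **(b)** Products of completely acute families are completely acute, by adding the inequalities (5.1).
- **(c)** By (5.3), each single firm $W$ satisfies (5.2) for some $c$, and that condition is convex in $W$. So $\mathcal T$ is completely acute whenever $\mathcal W(\mathcal T)$ lies in a polytope of firm matrices.
- **(d)** For symmetric $W$, we have $\langle d_W,e-\rho\rangle=\langle We,e\rangle+\langle(I-W)\rho,\rho\rangle$. So $\partial f$ is completely acute if and only if both $\partial f$ and $\partial f^*$ are acute.

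**Theorem 5.3.** *A family $\mathcal T$ is completely acute if and only if, for every $m\ge0$ and every monotone linear $A$ on $U\times\mathbb R^m$, the family $(\mathcal T\times0)+A$ is acute.*

*Proof.* Let $\mathcal T$ be completely acute. Then so is $\mathcal T\times0$, by (b) and (c). We add the skew part of $A$ by (a), and its symmetric part by Corollary 3.4.

Conversely, let $e\perp\rho$. If $e\ne0$, choose a skew-adjoint $A$ on $U$ with $Ae=-\rho$. Since $\mathcal T+A$ is acute at $(e,0)$, (a) shows that $\mathcal T$ is acute at $(e,\rho)$.

For $e=0$, it suffices by (a) to show that $\mathcal T^{-1}$ is acute. The maps $H(x,y)=(T(x)+y,-x)$ form an acute family by assumption. If $p\in T(x)$, then
$$(0,\,-x-\Xi p)\in\big(H+\operatorname{diag}(0,\Xi)\big)(x,-p).$$
So (3.4) for $H$ gives (3.4) for $T^{-1}$, and Theorem 3.3 applies. ∎

**Corollary 5.4.** *Let $T,T_1,T_2$ be completely acute and $L$ linear. Then $L^*TL$ and $T_1+T_2$ are completely acute whenever they are maximal monotone.*

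*Proof.* For monotone linear $A$, the map
$$H(x,s,y)=\big((L^*y,0)+A(x,s),\ T^{-1}(y)-Lx\big)$$
is acute by (a) and Theorem 5.3. Apply (3.4) to it with $\operatorname{diag}(\Xi,0)$, at points where the last output vanishes. This gives (3.4) for $(L^*TL\times0)+A$, and Theorems 3.3 and 5.3 give the first claim. For sums, take $T=T_1\times T_2$ and $Lx=(x,x)$. ∎

### 5.2 Examples

**Example 5.5 (Building blocks).** The following are completely acute:

- the family of all coordinatewise separable maximal monotone maps;
- each maximal monotone map whose resolvent has finitely many affine pieces;
- each strongly monotone Lipschitz map on $U$;
- the gradient of $\|\cdot\|^p$ for $1<p<\infty$.

*Verification.* The first two cases follow from (c). In the first, the Jacobians are diagonal with entries in $[0,1]$. In the third case, $q(\gamma)\ge c\|\gamma\|^2$ on all $\Gamma_W$ for some $c>0$, which gives (5.1).

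In the last case, the Hessians away from $0$ have bounded condition numbers, and hence so do $W$ and $I-W$. A Jacobian at $0$ is scalar by symmetry. Thus both sets of matrices are acute, and (d) applies. ∎

For subdifferentials, Proposition 4.6 reduces acuteness to a finite description. The next example shows that the polytope condition in (c) is not necessary in general.

**Example 5.6 (Beyond polytopes).** The smooth map
$$T(x,y)=\big(x,\ \arctan((2+\sin x)y)\big)$$
on $\mathbb R^2$ is maximal monotone and completely acute. However, the adjoints of the matrices in $\mathcal W(T)$ do not form an acute set. In particular, $\mathcal W(T)$ lies in no polytope of firm matrices.

*Verification.* Put $m=2+\sin x$, $s=y\cos x/(1+m^2y^2)$ and $t=m/(1+m^2y^2)$. Then $s^2\le t\le3$, and
$$\nabla T=\begin{pmatrix}1&0\\s&t\end{pmatrix},\qquad W=\begin{pmatrix}1/2&0\\ \frac{s}{2(1+t)}&\frac{t}{1+t}\end{pmatrix}.$$
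For $p=\nabla T\,v$, we get
$$q(v,p)\ge\tfrac12(v_1^2+tv_2^2)\ge\tfrac1{16}(v_1^2+\|p\|^2).$$
So $T$ is monotone, and maximal by continuity. The bracket in (5.1) is bounded away from zero unless $\zeta$ is a multiple of $(e_2,0)$. For such $\zeta$, (5.2) holds because $We_2$ is a nonnegative multiple of $e_2$. On the other hand,
$$\frac{\|W^*e_2\|}{\langle W^*e_2,e_2\rangle}\ge\frac{|s|}{2t}=\frac{|y\cos x|}{2m}$$
is unbounded. ∎

### 5.3 The primal-dual proximal splitting

For convex, proper and lower semicontinuous $G$ and $F^*$, consider
$$\min_x\max_y\ G(x)+\langle Kx,y\rangle-F^*(y).$$
With constant steps satisfying $\tau\sigma\|K\|^2<1$, the PDPS is (PP) for
$$H(x,y)=\begin{pmatrix}\partial G(x)+K^*y\\ \partial F^*(y)-Kx\end{pmatrix},\qquad M=\begin{pmatrix}\tau^{-1}I&-K^*\\-K&\sigma^{-1}I\end{pmatrix}>0;$$
see [18, §6.2].

**Corollary 5.7.** *Let $G=G_0+\frac12\|\cdot\|^2_{\Xi_x}$ and $F^*=F_0^*+\frac12\|\cdot\|^2_{\Xi_y}$, where $\Xi=\operatorname{diag}(\Xi_x,\Xi_y)\ge0$, and where $\partial G_0$ and $\partial F_0^*$ belong to completely acute families. Suppose a saddle point $\hat u$ exists. Then $H$ is acute, so Corollary 4.5 applies. Moreover,*
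$$\|u^k-\hat u\|_\Xi^2\le\frac{C}{k^2}\operatorname{dist}_M^2(u^0,H^{-1}(0))\qquad(k\ge1),$$
*where $C$ depends only on $K,\tau,\sigma,\Xi$ and the two families.*

*Proof.* By (a) and (b), the maps $H-\Xi$ form an acute family. By Corollary 3.4, so do the maps $H$. Combine (4.3) with Corollary 3.7. ∎

For the Lasso and anisotropic denoising problems of [18, §6.3], this controls the dual variable and the image, respectively. Linear convergence is known for these polyhedral problems, with data-dependent constants [14]. The constant here is independent of the data and the regularisation parameter. It also stays the same if the $\ell^1$-norm is replaced by any separable convex function. Isotropic total variation is not covered, by Example 4.7.

## 6 Conclusions

For maximal monotone maps in finite dimensions, one angle condition on the derivatives of the resolvent decides whether partial strong submonotonicity yields partial subregularity, uniformly in the base point and after adding any semidefinite operator. The same condition decides whether partial errors are uniformly summable. Its invariant form (5.2) decides both questions under all monotone linear couplings.

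The necessity statements concern uniform constants, so a map that is not acute may still be partially subregular at individual points. We have also not estimated the size of the constants, which would be needed to compare the resulting rates with dimension-free ones on large problems.
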